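\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spn}{\operatorname{sp}}

\title{\LARGE \bf The Value of Delayed Accessible Information\\ in Teams of Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how quickly a one-directional link between two cooperating agents loses its value as its delay $d$ grows. We consider finite systems with positive transition probabilities, whose filters forget exponentially fast. We prove that the link saves $O(1/d)$ per time step, and we give a time-invariant system with two states where the saving is exactly proportional to $1/d$. For decoupled dynamics and a sender with an informative sensor, we characterize the largest saving over all receivers and time-varying costs. It has order $1/d$ if and only if the influence of remote future costs on the sender's relative value function does not vanish, and it decays exponentially if and only if this influence does. For every $\gamma>0$, there is a sender for which this largest saving has order $d^{-1-\gamma}$.
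\end{abstract}

\section{Introduction}

The members of a decentralized team usually hear from each other late. Research on such delays has concentrated on the structure of optimal strategies when the delay is fixed \cite{wit,nmt}. Dave, Venkatesh, and Malikopoulos \cite{dvm} obtained such a structure for two agents with \textit{nested accessible information}. In their leading example, agent $1$ receives the observations and actions of agent $2$ after $d$ time steps, and nothing is sent back. Their information states involve all the data in transit, so the dimension is exponential in $d$, even when the dynamics are decoupled. This raises a question which the structural results leave open: how much is the accessible information worth when $d$ is large?

Existing results suggest that it is worth exponentially little. In quadratic teams facing an exogenous state, the value of delayed data is scaled by the square of a prediction factor \cite{mr,mk}, which is geometric for a stable autoregression. In finite models with positive transition probabilities, the filter forgets geometrically \cite{cmr}. Filter stability makes a short window of data nearly optimal for one controller \cite{ky}, and related guarantees hold for observable teams under additional conditions, with the delay treated as a constant \cite{lz}. We know of no earlier rate in $d$ for the average cost of finite controlled teams.

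In this paper, we show that the general rate is $1/d$. Agent $2$ can sustain a pattern of actions long after the plant has forgotten what started it, and an old message tells agent $1$ which pattern is in force.

Our first contribution is a bound of order $1/d$ for all systems with positive transition probabilities (Theorem \ref{thm_upper}), together with a time-invariant system which attains this order and keeps it under small perturbations (Theorem \ref{thm_exact}). Our main contribution concerns decoupled dynamics where the subsystem of agent $2$ has positive transition probabilities and an informative sensor. There, old data can be valuable to agent $1$ precisely when remote \textit{future} costs can matter to agent $2$ (Theorem \ref{thm_dual}). This result refers to the largest value of the link over all subsystems of agent $1$ and all time-varying costs. In the same sense, we find the exact sensor accuracy at which the rate changes for a binary subsystem (Theorem \ref{thm_exp}), and we show that every exponent larger than one occurs (Theorem \ref{thm_power}).

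Several of our tools are borrowed. We bound relative values in the spirit of \cite{platz}, and we compare the link with periodic sharing \cite{ooi}. The sensitivity of relative values to remote costs is familiar from rolling horizon control \cite{hl}. Losses inversely proportional to a prediction window are known in online optimization with switching costs \cite{lin}.

Section II states the problem. Section III establishes the rate $1/d$, and Section IV gives the characterization for decoupled dynamics. Section V evaluates it for specific subsystems, and Section VI concludes with open questions.

\section{Problem Formulation}

We use the model of \cite[Remark 2]{dvm}, written in terms of kernels. All variables take values in finite sets. At each $t=0,\dots,T$, the state is $X_t$. Agent $k=1,2$ observes $Y_t^k\sim O^k(\cdot\,|\,X_t)$ and selects an action $U_t^k$. The team pays $c_t(X_t,U_t^{1:2})\in[0,1]$, and $X_{t+1}\sim P(\cdot\,|\,X_t,U_t^{1:2})$. The initial state and all noises are independent. For a delay $d\geq1$, the accessible information and the memories are
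\begin{align*}
A_t^2&=\{Y^2_{0:t-d},U^2_{0:t-d}\},\\
M_t^1&=\{Y^1_{0:t},U^1_{0:t-1}\}\cup A_t^2,\quad M_t^2=\{Y^2_{0:t},U^2_{0:t-1}\}.
\end{align*}
The case $d=\infty$, where $A_t^2=\emptyset$, is the team without a link. The actions are $U_t^k=g_t^k(M_t^k)$, and $\mathcal{J}_T(d)$ denotes the least expected total cost. Randomization cannot lower this cost, since we may fix its best realization.

\begin{definition}
The \textit{value of the link} is
\begin{equation}
\Lambda(d):=\limsup_{T\to\infty}\frac{\mathcal{J}_T(\infty)-\mathcal{J}_T(d)}{T}\geq0 .
\end{equation}
\end{definition}

\begin{definition}
A transition kernel is \textit{$\delta$-mixing}, for $\delta\in(0,1)$, if each of its entries is at least $\delta$.
\end{definition}

As in \cite[Section IV]{dvm}, the dynamics are \textit{decoupled} if $X_t=(X_t^1,X_t^2)$, the transitions and observations of subsystem $k$ depend only on $(X_t^k,U_t^k)$, and the subsystems have independent initial states and noises. The cost may involve both subsystems.

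\begin{problem}
Determine how $\Lambda(d)$ can decay with $d$ when the dynamics are mixing.
\end{problem}

We write $\spn f:=\sup f-\inf f$ for the span of a function, and $\mathbb{I}[\cdot]$ for the indicator function.

\section{Analysis for Mixing Dynamics}

\subsection{An Upper Bound}

In this subsection, we bound the benefit of pooling the memories once, and then we count how often they must be pooled to imitate the link. Let $v_t(p)$ be the least cost over $t,\dots,T$ of a team without a link which starts with empty memories and $X_t\sim p$, and let $v_{T+1}:=0$. As a minimum of linear functions, $v_t$ is concave.

\begin{lemma}\label{lem_span}
If $P$ is $\delta$-mixing, then $\spn v_t\leq1/\delta$ for all $t$.
\end{lemma}

\begin{proof}
The agents may discard their data from time $t$, so $\max v_t\leq1+\max v_{t+1}$. Next, fix any strategy and condition on $(X_t,Y_t^{1:2})$. What remains is a strategy without a link, started from some $p'=P(\cdot\,|\,x,u^{1:2})$. Let $p^*$ maximize $v_{t+1}$. Since $p'\geq\delta p^*$ entrywise, we have $p'=\delta p^*+(1-\delta)p''$ for a distribution $p''$. Concavity yields
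\begin{equation}\label{eq_conc}
v_{t+1}(p')\geq\delta\max v_{t+1}+(1-\delta)\min v_{t+1}.
\end{equation}
The right side is therefore a lower bound on $v_t$. Thus, $\spn v_t\leq1+(1-\delta)\spn v_{t+1}$, and the result follows by backward induction.
\end{proof}

\begin{theorem}\label{thm_upper}
If $P$ is $\delta$-mixing, then $\mathcal{J}_T(\infty)-\mathcal{J}_T(d)\leq\lfloor T/d\rfloor/\delta$, and hence $\Lambda(d)\leq1/(\delta d)$. The same bounds hold for a link with delay $d$ in both directions.
\end{theorem}

\begin{proof}
Let $F_j$ be the least cost when both agents learn all earlier observations and actions at the times $d,2d,\dots,jd$, and share nothing else. Then $F_0=\mathcal{J}_T(\infty)$. For $j=\lfloor T/d\rfloor$, both agents know all data up to $t-d$ at each time $t$, so $F_j\leq\mathcal{J}_T(d)$ for either kind of link.

Take a strategy attaining $F_j$, where $j\geq1$. Given the data before $jd$, its remaining cost is at least $\min v_{jd}$. From time $jd$ onward, replace it by the strategy attaining $v_{jd}(p)$, where $p$ is the marginal law of $X_{jd}$. The new strategy does not use the last pooling, and its remaining cost is at most $\max v_{jd}$. Lemma \ref{lem_span} gives $F_{j-1}\leq F_j+1/\delta$, and we sum over $j$.
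\end{proof}

\subsection{A Team Which Attains the Rate}

In this subsection, agent $1$ has no state and no observations, and its action lies in $\{0,\pm1\}$. The state, observation, and action of agent $2$ lie in $\{\pm1\}$, and its kernels are specified by
\begin{equation}\label{eq_binary}
\E[X_{t+1}\,|\,X_t,U_t^2]=-aU_t^2,\quad \E[Y_t^2\,|\,X_t]=bX_t .
\end{equation}
Here, $a$ and $b$ measure the reliability of the actuator and of the sensor. We assume that $0<b<a<1$ and set
\begin{equation*}
\beta:=\frac{a-b}{1-ab}\in(0,a),\quad \theta:=\frac{\beta}{4},\quad \kappa:=\frac{\theta b(1-a^2)}{2}.
\end{equation*}
For the actions $U_t^1=s$ and $U_t^2=u$, we define the reward
\begin{equation}\label{eq_reward}
r(x,s,u):=\begin{cases}xu-a,&s=0,\\ (sx-a)(1+\theta su)-\kappa,&s=\pm1,\end{cases}
\end{equation}
and the cost $(3-r)/6\in(0,1)$. We write $r_t$ for the reward at time $t$.

Let $Z_t:=-U_{t-1}^2$. While $s=0$, agent $2$ does best by alternating, that is, by selecting $U_t^2=Z_t$. An action $s\neq0$ is a bet that $Z_t=s$. The bet is profitable only if agent $2$ reacts to its observation, which randomizes the phase of the alternation. We measure this randomness by $e_t:=\min_z\Prob(Z_t=z)$, and we let $\phi(e):=\min\{\beta e,\kappa\}$.

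\begin{lemma}\label{lem_potential}
Let $t\geq1$, let the data of agent $2$ before time $t$ have any distribution, and let $U_t^1=s$ be constant. For every control law $g_t^2$,
\begin{equation}\label{eq_pot}
\E[r_t]\leq\phi(e_{t+1})-\phi(e_t).
\end{equation}
If $s\neq0$, then it also holds that
\begin{equation}\label{eq_slack}
\E[r_t]\leq\beta(e_{t+1}-e_t)-\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Given the data before $t$, the mean of $X_tZ_t$ is $a$. The event $Y_t^2=\pm Z_t$ has probability $(1\pm ab)/2$ and changes this mean to
\begin{equation}\label{eq_m}
m_\pm:=\frac{a\pm b}{1\pm ab}.
\end{equation}
Note that $m_+>a>m_-=\beta$, and that the mean of $|m_\pm-a|$ is $b(1-a^2)=2\kappa/\theta$.

If $s=0$, then $\E[r_t]=\E[X_t(U_t^2-Z_t)]\leq-2\beta\,\Prob(U_t^2\neq Z_t)$. This implies \eqref{eq_pot}, because $|e_{t+1}-e_t|\leq\Prob(U_t^2\neq Z_t)$ and $\phi$ is $\beta$-Lipschitz.

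Now let $s\neq0$, $\xi:=sX_t-a$, and $w:=\Prob(Z_t\neq s)\geq e_t$. Then $\E[\xi]=-2aw$ and $|\xi|\leq2$. Replacing $U_t^2$ by its more likely value changes $\E[sU_t^2\xi]$ by at most $4e_{t+1}$. Hence,
\begin{equation*}
\E[r_t]\leq-2a(1-\theta)w+4\theta e_{t+1}-\kappa,
\end{equation*}
which gives \eqref{eq_slack} since $2a(1-\theta)\geq\beta$.

Next, condition on the data before $t$. If $Z_t=s$, the mean reward is at most $\theta(2\kappa/\theta)-\kappa=\kappa$, with equality for $U_t^2=Y_t^2$. If $Z_t\neq s$, it is at most $-2a+2\theta\leq-\beta$. Thus, $\E[r_t]\leq\kappa-\beta e_t$. Together with \eqref{eq_slack}, this gives $\E[r_t]\leq\phi(e_{t+1})-\beta e_t$, and \eqref{eq_pot} follows.
\end{proof}

\begin{theorem}\label{thm_exact}
For $0<b<a<1$, the system \eqref{eq_binary}--\eqref{eq_reward} satisfies
\begin{equation}
\Lambda(d)=\frac{\kappa}{6d}\quad\text{for every }d\geq1 .
\end{equation}
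Moreover, there is an $\epsilon>0$ such that $\Lambda(d)\geq\kappa/(12d)$ for all $d$ in every time-invariant decoupled system on the same sets whose kernels and cost differ from these by at most $\epsilon$ in each entry.
\end{theorem}

\begin{proof}
Without the link, the actions of agent $1$ are constants. Summing \eqref{eq_pot} bounds the total reward from time $1$ onward by $\kappa$. The choice $U_t^1=0$, $U_t^2=Z_t$ earns zero. Thus, the optimal total reward is $O(1)$ as $T\to\infty$.

With the link, consider a block $jd,\dots,jd+d-1$, where $j\geq1$. Given the data before $jd$, the actions of agent $1$ in the block are constants, so the block earns at most $\kappa$ by \eqref{eq_pot}. To attain this bound, use $U_t^1=0$ and $U_t^2=Z_t$, except at the times $t=jd$. At those times, $Z_t=(-1)^dU^2_{t-d}$ is accessible, and the choice $U_t^1=Z_t$, $U_t^2=Y_t^2$ earns $\kappa$. The optimal total reward is therefore $\kappa T/d+O(1)$, which proves the first claim.

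Now let $P$ and $r$ belong to a perturbed system. Under $U^1_t=0$ and $U_t^2=Z_t$, the chain $(X_t,Z_t)$ is irreducible. Its Poisson equation
\begin{equation*}
\bar r+h(x,z)=r(x,0,z)+\textstyle\sum_{x'}P(x'|x,z)\,h(x',-z)
\end{equation*}
has a unique solution with $\sum_{x,z}h(x,z)=0$. As the solution of a nonsingular linear system, it is within $O(\epsilon)$ of the unperturbed solution $\bar r=0$, $h(x,z)=xz$. Define
\begin{equation*}
\tilde r_t:=r_t+\textstyle\sum_{x'}P(x'|X_t,U_t^2)\,h(x',-U_t^2)-h(X_t,Z_t)-\bar r .
\end{equation*}
The total reward of any strategy is $T\bar r+\sum_{t\geq1}\E[\tilde r_t]+O(1)$. Also, given the data before $t$, the law of $(X_t,Y_t^2)$ is within $O(\epsilon)$ of the unperturbed law, which has full support.

Suppose that $s=0$. If $U_t^2=Z_t$, then $\tilde r_t=0$ exactly. Otherwise, $\E[\tilde r_t\,|\,M_t^2]\leq-2\beta+O(\epsilon)\leq-\beta$. Suppose instead that $s\neq0$. Using the unperturbed model at step $t$ alone changes $\E[\tilde r_t]$ and $e_{t+1}$ by $O(\epsilon)$, and in that model $\E[\tilde r_t]=\E[r_t]$. For small $\epsilon$, the term $-\kappa$ in \eqref{eq_slack} absorbs these errors.

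In both cases, $\E[\tilde r_t]\leq\beta(e_{t+1}-e_t)$, so the team without a link earns at most $T\bar r+O(1)$. The periodic strategy above has $\E[\tilde r_t]\geq\kappa-O(\epsilon)\geq\kappa/2$ at the times $jd$, and $\tilde r_t=0$ at all other times $t\geq1$. This proves the second claim.
\end{proof}

\begin{remark}
In \eqref{eq_binary}, the filter of agent $2$ depends only on $(U^2_{t-1},Y_t^2)$. Yet a team restricted to data from the last $d$ time steps loses $\kappa/(6d)$ per step. Thus, filter stability alone cannot give an exponential finite window bound which is uniform in the delay.
\end{remark}

\section{Characterization for Decoupled Dynamics}

In this section, the dynamics are decoupled. We fix the subsystem of agent $2$, denote its kernels by $P$ and $O$, and assume that $P$ is $\delta$-mixing. Let $\Lambda^*(d)$ be the supremum of $\Lambda(d)$ over all finite subsystems of agent $1$, mixing or not, and over all sequences of costs with values in $[0,1]$. The constants $K_1,K_2,\dots$ are positive and depend only on $P$, $O$, and $\delta$.

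\subsection{The Forecast Modulus}

We first consider agent $2$ in isolation. Its \textit{prediction} $p_t$ is the law of $X_t^2$ given its data before $t$. For a prediction $p$, let $p[y]$ be the probability of observing $y$, and let $p^y$ be the resulting posterior. The \textit{letter} $(y,u)$ produces the next prediction $p^yP_u$, where $P_u$ is the transition matrix of the action $u$. For a word $w$ of such letters, $\Phi_w(p)$ denotes the final prediction.

Every prediction after the first lies in $\mathcal{D}:=\{p:\min_xp(x)\geq\delta\}$. We discard observations which never occur. Then there is a $\rho>0$ such that $p[y]\geq\rho$ for all $y$ and all $p\in\mathcal{D}$.

For a local cost $\ell(x,u)$, the Bellman operator is
\begin{equation*}
(B_\ell V)(p):=\sum_yp[y]\min_u\big\{\langle p^y,\ell(\cdot,u)\rangle+V(p^yP_u)\big\}.
\end{equation*}
It is monotone, commutes with the addition of constants, preserves concavity \cite{ss}, and evaluates $V$ only on $\mathcal{D}$. For a sequence $\lambda=(\ell_1,\dots,\ell_n)$, we write $B_\lambda:=B_{\ell_1}\cdots B_{\ell_n}$ and $V_\lambda:=B_\lambda0$. Local costs take values in $[0,1]$ unless stated otherwise.

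\begin{definition}
The \textit{forecast modulus} of agent $2$ is
\begin{equation}
\omega(n):=\sup_{|\lambda|=n}\ \sup_{\mu}\ \spn(V_{\lambda\mu}-V_\lambda),
\end{equation}
where $\mu$ is any finite sequence appended to $\lambda$. We write $\omega_1(n)$ for the same supremum restricted to $|\mu|=1$.
\end{definition}

Thus, $\omega(n)$ measures how much the costs beyond the next $n$ steps can change the relative merit of two predictions.

\begin{lemma}\label{lem_basic}
The following properties hold.

1) For terminal functions $V$ and $V'$, let $D_j:=B_{\ell_{j+1:n}}V-B_{\ell_{j+1:n}}V'$. Then $D_j(p_j)$, $j=0,\dots,n$, is a supermartingale under a policy optimal for $V$, and a submartingale under a policy optimal for $V'$. In particular, $\omega$ and $\omega_1$ are nonincreasing.

2) For a bounded concave $V$ and any $\ell\geq0$,
\begin{equation*}
\spn B_\ell V\leq\min_u\max_x\ell(x,u)+(1-\delta)\spn V .
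\end{equation*}
In particular, $\spn V_\lambda\leq1/\delta$ and $\omega(0)\leq1/\delta$.

3) For $p,p'\in\mathcal{D}$, $|V_\lambda(p)-V_\lambda(p')|\leq\|p-p'\|_\infty/\delta^2$.

4) Whenever both predictions are defined, $\|\Phi_w(p)-\Phi_w(p')\|_\infty\leq(1-\delta)^{|w|}$.
\end{lemma}

\begin{proof}
For 1), subtract the Bellman inequality of one problem from the Bellman equation of the other.

For 2), a constant action bounds $B_\ell V$ from above, and the argument for \eqref{eq_conc} bounds it from below.

For 3), let $\epsilon:=\|p-p'\|_\infty/\delta$. If $\epsilon\geq1$, the span bound suffices. Otherwise, $p'\geq(1-\epsilon)p$, so concavity gives $V_\lambda(p')\geq V_\lambda(p)-\epsilon/\delta$. We then exchange $p$ and $p'$.

Part 4) is standard \cite{cmr}. Given $w$, the states form a Markov chain with transitions proportional to $P(x'|x,u_j)f_j(x')$, where $f_j$ is the likelihood of the remaining observations. These transitions do not depend on $p$, and they dominate $\delta f_j(x')/\sum_{x''}f_j(x'')$. Each of them therefore contracts total variation by the factor $1-\delta$.
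\end{proof}

\subsection{Bounds on the Value of the Link}

From the viewpoint of agent $2$, the link makes its local costs depend on its own history. However, it knows these costs well in advance, which leads to an upper bound.

\begin{lemma}\label{lem_up}
For all $1\leq j\leq d$, it holds that $\Lambda^*(d)\leq\omega(d-j)/j$.
\end{lemma}

\begin{proof}
Fix an optimal strategy with the link, and let $\mathcal{F}_t$ be generated by $(Y^2_{0:t},U^2_{0:t})$. Let $\ell_t(x,u)$ be the average of $c_t(X_t^1,x,U_t^1,u)$ over the initial state and noises of subsystem $1$, with the data of agent $2$ held fixed. Set $\ell_t:=0$ for $t>T$. Then $\ell_t$ is $\mathcal{F}_{t-d}$-measurable, and the independence of the subsystems gives $\mathcal{J}_T(d)=\E\sum_t\ell_t(X_t^2,U_t^2)$.

Let $W_t:=V_{\ell_{t:T}}$. Without the link, agent $1$ can act as if it were receiving any one fixed realization of the data, and agent $2$ can respond optimally. Hence, $\mathcal{J}_T(\infty)\leq W_0(p_0)$ for every realization.

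Consider a block of $j$ steps starting at time $s$, and let $\tilde W_t:=V_{\ell_{t:s+d-1}}$. The function $W_{s+j}-\tilde W_{s+j}$ takes values in an interval of length $\omega(d-j)$. By monotonicity, $W_s-\tilde W_s$ takes values in the same interval. Thus,
\begin{multline*}
W_s(p_s)-W_{s+j}(p_{s+j})\\ \leq\tilde W_s(p_s)-\tilde W_{s+j}(p_{s+j})+\omega(d-j).
\end{multline*}
The costs $\ell_{s:s+d-1}$ are $\mathcal{F}_{s-1}$-measurable. The Bellman inequality, applied given $\mathcal{F}_{s-1}$, then bounds the mean of the right side by $\E\sum_{t=s}^{s+j-1}\ell_t(X_t^2,U_t^2)+\omega(d-j)$. Summing over $s=0,j,2j,\dots$ gives
\begin{equation*}
\mathcal{J}_T(\infty)\leq\mathcal{J}_T(d)+\lceil(T+1)/j\rceil\,\omega(d-j).\qedhere
\end{equation*}
\end{proof}

For the converse, we call two observations $y,y'$ \textit{distinguishable} if $O(y|\cdot)$ and $O(y'|\cdot)$ are not proportional. The sensor is \textit{informative} if such a pair exists, or equivalently, if $O(\cdot|x)$ depends on $x$. Two words of equal length are \textit{adjacent} if they differ in exactly one letter and their observations in that letter are distinguishable.

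\begin{lemma}\label{lem_low}
Let $|\lambda|=d$, let $\ell^*$ be a local cost, and let $D:=V_{\lambda\ell^*}-V_\lambda$. Suppose that two adjacent words $w,w'$ of length $k$ and two numbers $\alpha$ and $\zeta>0$ satisfy
\begin{equation}\label{eq_sep}
D(\Phi_w(p))\geq\alpha+\zeta,\quad D(\Phi_{w'}(p))\leq\alpha-\zeta
\end{equation}
for all $p\in\mathcal{D}$. Then $\Lambda^*(d)\geq K_1\rho^k\zeta/(d+k+\log(1/\zeta))$.
\end{lemma}

\begin{proof}
Since $0\leq D\leq1$, we have $\alpha\in[0,1]$ and $\zeta\leq1/2$. We proceed in three steps.

\textit{1) Costs which make both words occur.} By compactness, there is an $\eta>0$ such that $\|p^y-p^{y'}\|_\infty\geq4\eta$ for all $p\in\mathcal{D}$ and all distinguishable $y,y'$. We prepend a common word of length $k_0$ to $w$ and $w'$, which preserves \eqref{eq_sep}. By Lemma \ref{lem_basic}, part 4), we can choose the constant $k_0$ so that each posterior at the differing letter varies by at most $\eta$ with the starting prediction in $\mathcal{D}$.

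We can therefore name the differing letters $(y,u)$ and $(y',u')$, and find a state $x^*$ and a number $\chi\in[\eta,1-\eta]$, with the following property. After the common prefix, the posterior probability of $x^*$ is at most $\chi-\eta$ upon observing $y$, and at least $\chi+\eta$ upon observing $y'$.

Let $H:=2/(\eta\delta)$ and $H':=H+2/\delta$. We define a sequence $\nu$ of $k_0+k$ local costs with values in $[0,H']$. Wherever the words use the same action, that action costs zero and all others cost $H'$. If $u\neq u'$, then at the differing letter, $u$ costs $H\,\mathbb{I}[x=x^*]$, $u'$ costs $H\chi$, and all other actions cost $H$.

Take any concave terminal function with span at most $1/\delta$. By Lemma \ref{lem_basic}, part 2), the continuation values have span at most $1/\delta$ after the differing letter, and at most $H+1/\delta<H'$ throughout. Hence, the common actions are strictly optimal. If $u\neq u'$, the action prescribed by each word has an immediate advantage of at least $H\eta=2/\delta$, so it is strictly optimal too. Starting in $\mathcal{D}$, an optimal policy thus produces each word with probability at least $\rho^{k_0+k}$.

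\textit{2) The team.} Agent $1$ has no state, no observations, and two actions. The costs are periodic, and each period consists of $\nu$, then $\lambda$, then a decision step, and then $k_1$ steps of zero cost. Here, $k_1$ is the least integer with $(1-\delta)^{k_1}H'/\delta\leq\zeta/2$. The action of agent $1$ matters only at the decision step, where the cost is $\alpha$ for action $0$ and $\ell^*$ for action $1$. Let $G_i$ be the Bellman operator for the part of a period after $\nu$, when agent $1$ selects $i$.

Let $W$ be concave with $\spn W\leq H'/\delta$. The steps of zero cost reduce this span to at most $\zeta/2$. Therefore, $\spn G_iW\leq1/\delta$, and $G_1W-G_0W$ is within $\zeta/2$ of $D-\alpha$. By \eqref{eq_sep}, for either $i$, one of the two words leads to a prediction where $G_iW$ exceeds $G_{1-i}W$ by at least $\zeta/2$. Define $GW:=B_\nu\min\{G_0W,G_1W\}$. Step 1) and Lemma \ref{lem_basic}, part 1), give
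\begin{equation}\label{eq_gain}
GW\leq B_\nu G_iW-\rho^{k_0+k}\zeta/2\quad\text{on }\mathcal{D},\quad i=0,1.
\end{equation}

\textit{3) The comparison.} Consider $N$ periods. Without the link, agent $1$ uses a fixed sequence $i_{1:N}$, and the least cost for this sequence is $(B_\nu G_{i_1}\cdots B_\nu G_{i_N}0)(p_0)$. All its continuation values are concave with span at most $H'/\delta$. With the link, agent $1$ knows at each decision step the prediction which agent $2$ held at the end of $\nu$. Both agents can select the minimizing $i$ from this prediction, so the team can attain $(G^N0)(p_0)$.

By \eqref{eq_gain}, monotonicity, and backward induction, the link saves at least $(N-1)\rho^{k_0+k}\zeta/2$. We omitted the first period because $p_0$ may lie outside $\mathcal{D}$. It remains to divide all costs by $H'$ and to note that a period has length $k_0+k+d+1+k_1$.
\end{proof}

\begin{theorem}\label{thm_dual}
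Let the dynamics be decoupled, and let the subsystem of agent $2$ be $\delta$-mixing with an informative sensor. Let $\omega(\infty):=\lim_n\omega(n)$.

1) If $\omega(\infty)>0$, then $\Lambda^*(d)=\Theta(1/d)$. Otherwise, $\Lambda^*(d)=o(1/d)$.

2) The value $\Lambda^*(d)$ decays exponentially in $d$ if and only if $\omega(n)$ decays exponentially in $n$.
\end{theorem}

\begin{proof}
All the upper bounds on $\Lambda^*$ follow from Lemma \ref{lem_up} with $j=\lceil d/2\rceil$. For $\epsilon\in(0,1)$, let $k=k(\epsilon)$ be the least positive integer with $k(1-\delta)^k\leq\delta^2\epsilon/32$, so that $k=O(\log(2/\epsilon))$. We claim that
\begin{equation}\label{eq_key}
\omega_1(d+k)>\epsilon\quad\Longrightarrow\quad\Lambda^*(d)\geq K_2\,\epsilon^{K_3}/d .
\end{equation}

Choose a sequence of length $d+k$ and an appended cost $\ell^*$ which witness the left side. Let $\lambda$ consist of the last $d$ entries of this sequence, and let $D:=V_{\lambda\ell^*}-V_\lambda$. By Lemma \ref{lem_basic}, part 1), the values $D(\Phi_w(p))$ with $|w|=k$ have span larger than $\epsilon$. By parts 3) and 4), changing $p$ changes each value by at most $\epsilon/(16k)$. Hence, for a fixed $\bar p\in\mathcal{D}$, the function $f(w):=D(\Phi_w(\bar p))$ has span at least $\epsilon/2$.

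Changing one letter at a time, we find two words which differ in one letter and whose values of $f$ differ by at least $\epsilon/(2k)$. If they are not adjacent, their observations in that letter have proportional likelihoods. Since the sensor is informative, some observation is distinguishable from both, and substituting it gives a word adjacent to both. In either case, there are adjacent words with $f(w)-f(w')\geq\epsilon/(4k)$. Then \eqref{eq_sep} holds with $\alpha=(f(w)+f(w'))/2$ and $\zeta=\epsilon/(16k)$, and Lemma \ref{lem_low} proves \eqref{eq_key}.

Now suppose that $\omega(\infty)>0$. The functions $V_\mu-V_\mu(\bar p)$ are uniformly bounded and uniformly Lipschitz on $\mathcal{D}$. By the Arzel\`a--Ascoli theorem, finitely many of them approximate all the others on $\mathcal{D}$ within $\omega(\infty)/2$ in span. Let $n_0\geq1$ bound the lengths of their sequences. Appending one cost at a time gives $\omega(n)\leq\omega(\infty)/2+n_0\,\omega_1(n)$ for $n\geq1$. Thus, $\omega_1$ is bounded away from zero, and \eqref{eq_key} with a fixed $\epsilon$ completes part 1).

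Finally, suppose that $\Lambda^*(d)=O(e^{-\sigma d})$ for some $\sigma>0$. Take $\epsilon=e^{-\sigma'd}$, where $\sigma'>0$ is so small that $K_3\sigma'<\sigma$ and $k(\epsilon)\leq d$ for large $d$. Then \eqref{eq_key} forces $\omega_1(2d)\leq e^{-\sigma'd}$ for large $d$. Since $\omega(n)\leq\sum_{i\geq n}\omega_1(i)$, part 2) follows.
\end{proof}

\begin{remark}
If the sensor is not informative, then $\Lambda^*(d)=0$. The observations of agent $2$ are then pure noise, and fixing their best realization gives a strategy without a link.
\end{remark}

\section{Rates for Specific Subsystems}

In this section, we keep the setting of Section IV and estimate the forecast modulus.

\begin{theorem}\label{thm_exp}
For decoupled dynamics with a $\delta$-mixing subsystem of agent $2$, the value $\Lambda^*(d)$ decays exponentially in each of the following cases.

1) Some observation of agent $2$ is possible in only one state. This includes perfect observation.

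2) The kernel $P$ does not depend on the action.

3) The subsystem is \eqref{eq_binary} with $0<a\leq b<1$.

In contrast, \eqref{eq_binary} has $\Lambda^*(d)=\Theta(1/d)$ for $0<b<a<1$.
\end{theorem}

\begin{proof}
The last claim follows from Theorem \ref{thm_exact} and Lemma \ref{lem_up}. For the others, it suffices to show that $\omega$ decays exponentially. We write
\begin{equation*}
(B_\ell V-B_\ell V')(p)=\textstyle\sum_yp[y]\,\psi(p^y),
\end{equation*}
where $\psi$ is the difference of the two minima over actions. Its values lie between the extremes of $V-V'$ over the possible next predictions.

In case 1), the laws of the posterior under any two predictions in $\mathcal{D}$ share an atom of mass at least $\rho$. Each operator therefore contracts the span of a difference on $\mathcal{D}$ by $1-\rho$.

In case 2), the actions do not affect the predictions, so $V_{\lambda\mu}-V_\lambda=B_0^{|\lambda|}V_\mu$. Lemma \ref{lem_basic}, part 2), gives $\omega(n)\leq(1-\delta)^n/\delta$.

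In case 3), we identify a distribution with its mean. The only possible next predictions are $\pm a$. With two actions, $\psi$ has the form $\min\{A+\alpha_1,\alpha_2\}-\min\{A+\alpha_1',\alpha_2'\}$ for an affine function $A$, so it is monotone. With $m_\pm$ as in \eqref{eq_m}, the values of $B_\ell V-B_\ell V'$ at $a$ and at $-a$ differ by
\begin{equation*}
\tfrac{1+ab}{2}\big[\psi(m_+)-\psi(-m_+)\big]+\tfrac{1-ab}{2}\big[\psi(m_-)-\psi(-m_-)\big].
\end{equation*}
Since $m_-\leq0<m_+$, the product of the two brackets is nonpositive. Thus, the span on $\{\pm a\}$ contracts by $(1+ab)/2$.
\end{proof}

\begin{remark}
The simplest strategies in \cite{dvm} arise when agent $1$ observes its own state perfectly. The team in Theorem \ref{thm_exact} satisfies this condition trivially and still has the rate $1/d$. It is perfect observation by agent $2$ which guarantees exponential decay.
\end{remark}

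Next, we show that intermediate rates occur.

\begin{theorem}\label{thm_power}
For every $\gamma>0$, there is a $(7/16)$-mixing subsystem of agent $2$ with two states, three observations, and six actions for which $\Lambda^*(d)=\Theta(d^{-1-\gamma})$.
\end{theorem}

\begin{proof}
The states are $\pm1$. With probability $q:=8^{-1/\gamma}$, independently of everything else, the observation is erased and equals $0$. Otherwise, it lies in $\{\pm1\}$ and has mean $x/2$. For $u\in\{1,\dots,6\}$, the next state has mean $-x/8$ if $u\in\{2,5\}$, and $x/8$ otherwise. We identify distributions with their means, so $\mathcal{D}=[-1/8,1/8]$.

\textit{1) Upper bound.} For $k\geq1$, let $\tau$ be the number of steps until the first run of $k$ erasures is complete. Its law does not depend on the policy or on $p_0$. Furthermore, $\E[\tau]\leq q^{-k}/(1-q)$ and $|p_\tau|\leq8^{-k}$.

For $|\lambda|=n+n'$, let $D_j$ be the difference $V_{\lambda\mu}-V_\lambda$ with the first $j$ costs removed. By Lemma \ref{lem_basic}, part 1), $D_0(p_0)$ lies between the means of $D_{\tau\wedge n'}(p_{\tau\wedge n'})$ under two policies. If $\tau\leq n'$, this variable is within $O(8^{-k})$ of $D_\tau(0)$, by part 3). Otherwise, it lies in a fixed interval of length $\omega(n)$. Hence,
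\begin{equation*}
\omega(n+n')\leq K_4\,8^{-k}+\Prob(\tau>n')\,\omega(n).
\end{equation*}
Let $n_0:=0$ and $n_k:=n_{k-1}+\lceil16q^{-k}/(1-q)\rceil$. Markov's inequality gives $\omega(n_k)\leq K_4\,8^{-k}+\omega(n_{k-1})/16$, so $\omega(n_k)=O(8^{-k})$. Since $n_k=O(q^{-k})$, we obtain $\omega(n)=O(n^{-\gamma})$. Lemma \ref{lem_up} then gives $\Lambda^*(d)=O(d^{-1-\gamma})$.

\textit{2) Lower bound.} The points $z_j:=(j-3)/4$, $j=1,\dots,5$, divide $[-1,1]$ into the consecutive intervals $I_1,\dots,I_6$. Define the local cost
\begin{equation*}
\ell(x,u):=\frac12+\frac1{20}\Big[\sum_{j<u}(z_j-x)-\sum_{j\geq u}(z_j-x)\Big]\in[0,1].
\end{equation*}
At a posterior $m\in I_u$, the action $u$ minimizes the mean of $\ell$, and every other action is worse by at least $\min_j|m-z_j|/10$. The minimum equals $1/2-\sum_j|m-z_j|/20$, which is even in $m$. The action affects only the sign of the next prediction. By induction, the value function of any number of copies of $\ell$ is even, so its continuation term does not depend on the action.

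For $p\in\mathcal{D}\setminus\{0\}$ and $y\in\{0,\pm1\}$, the posterior is $m=(p+y/2)/(1+py/2)$. The difference $m-y/2$ has the sign of $p$, and its magnitude lies in $[|p|/2,|p|]$. Thus, the minimizing action has an advantage of at least $|p|/20$. For $y=-1,0,1$, this action is $2,4,6$ if $p>0$, and $1,3,5$ if $p<0$. In all six cases, the next prediction has the sign of $p$. Under any action, an erasure divides $|p|$ by $8$, and any other observation leads to $|p|\geq1/32$.

Let $\lambda$ consist of $d$ copies of $\ell$, and let $k$ be the least integer with $dq^k\leq(1-q)/10$. Set $\epsilon:=8^{-k}/200=\Theta(d^{-\gamma})$, $\ell^*(x,u):=\epsilon(1+x)$, and $D:=V_{\lambda\ell^*}-V_\lambda$. Appending $\ell^*$ changes each continuation value by an amount in $[0,2\epsilon]$.

Start from $p_0\in[1/32,1/8]$. Except with probability $dq^k$, there is no run of $k$ erasures in $d$ steps. In that case, $|p_t|\geq8^{-k}/4>40\epsilon$ throughout, so the optimal policies for both $\lambda$ and $\lambda\ell^*$ preserve the sign. Considering whether the last observation is erased, we get
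\begin{equation*}
\E[p_d]\geq\frac{1-q-dq^k}{32}-\frac{dq^k}{8}\geq\frac{1-q}{64}.
\end{equation*}
By Lemma \ref{lem_basic}, part 1), $D(p_0)\geq\epsilon+\zeta$, where $\zeta:=\epsilon(1-q)/64$. In the same way, $D(p_0)\leq\epsilon-\zeta$ for $p_0\in[-1/8,-1/32]$.

The adjacent one-letter words $(y,u)=(1,1)$ and $(-1,1)$ map $\mathcal{D}$ into these two intervals, respectively. Lemma \ref{lem_low} with $\alpha=\epsilon$ now gives $\Lambda^*(d)=\Omega(d^{-1-\gamma})$.
\end{proof}

\section{Conclusions}

In this paper, we showed that delayed accessible information in a mixing system is worth $O(1/d)$ per step, and that a fixed system with two states attains this order. For decoupled dynamics with a mixing, informative sender, we characterized both the rate $1/d$ and exponential decay of the largest value of the link through a single agent forecast problem. The lower bounds in Theorems \ref{thm_dual} and \ref{thm_power} use periodic costs which depend on $d$, and we have not determined which intermediate rates a single time-invariant cost can produce. Two further open questions are the optimal dependence on $\delta$ in Theorem \ref{thm_upper} and a counterpart of Theorem \ref{thm_dual} for coupled dynamics.

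\end{document}
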